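# A SHAPLEY–FOLKMAN MULTIPLIER RULE FOR MULTIOBJECTIVE OPTIMIZATION OVER PRODUCTS OF DEFINABLE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimality conditions on a product of closed sets that are definable in an o-minimal structure, for instance semialgebraic. Suppose that the factors are coupled by $r$ continuously differentiable objectives and constraints. Without convexity or any constraint qualification, every weak local Pareto point has a Fritz John multiplier that gives a limiting normal to every factor and a regular normal to all but $r-1$ of them, however many factors there are. We also treat Lipschitz couplings, and we determine which sets of factors can be exceptional for a given linear coupling. For continuous definable separable programs with $m$ linking equations and almost every right-hand side, more is true: at every local minimizer, all but $m$ blocks locally minimize their own Lagrangians. Finally, we show that a Karush–Kuhn–Tucker rule stated by Gadhi, Hamdaoui, El Idrissi and Rahou under a Guignard qualification is false. On a product of derivable sets, we prove that it holds outside a number of blocks bounded by the dimension of the convex hull of the objective convexificators.

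**Mathematics Subject Classification.** 90C46, 90C29, 90C32, 49J52, 03C64.

**Keywords.** Shapley–Folkman theorem, regular normals, Guignard constraint qualification, convexificators, multiobjective optimization, definable sets.

## 1. Introduction

Multiplier rules for nonconvex problems come in two strengths. A rule with regular (Fréchet) normals says that the Lagrangian has no tangent direction of descent. A rule with limiting normals holds far more widely, but it leaves such directions possible. Guesnerie [14] supported Pareto optima by prices when the local approximating cones are convex. Khan [18] and Mordukhovich [21] dispensed with convexity by using limiting normals. For complementarity constraints, the two strengths are called strong stationarity and M-stationarity. Scheel and Scholtes [24] obtained the first under linear independence and showed that it can fail in general. Aghezzaf and Hachimi [1] discussed the additional gap created by several objectives, and Haeser and Ramos [15] identified the weakest qualification that closes it. Gadhi, Hamdaoui, El Idrissi and Rahou [11] stated a rule of the stronger kind for a set-valued fractional problem, assuming only a Guignard qualification.

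We consider their problem with the constraints arranged in blocks. Let $K$ be a finite set, let $\mathbb R^p=\prod_{k\in K}\mathbb R^{p_k}$, and put

$$C=\prod_{k\in K}C_k,\qquad C_k=\{x_k\in\mathbb R^{p_k}:\ \varphi_j(x_k)\le0\ (j\in J_k),\ \ \phi_t(x_k)=0\ (t\in J_k')\}.$$

For $i\in I=\{1,\dots,n\}$, let $F_i,G_i:\mathbb R^p\rightrightarrows\mathbb R$ be locally Lipschitz with nonempty bounded values. Assume that $F_i(x)\subset[0,\infty)$ and $G_i(x)\subset(0,\infty)$ on $C$. The problem is

$$(P):\quad \min_x H(x)\ \text{ subject to }x\in C,\qquad H(x)=\{(y_i/z_i)_{i\in I}:\ y_i\in F_i(x),\ z_i\in G_i(x)\}.$$

A pair $(\bar x,\bar h)$ with $\bar x\in C$ and $\bar h\in H(\bar x)$ is a *weak local Pareto point* if no $x\in C$ near $\bar x$ has a value $h\in H(x)$ with $h_i<\bar h_i$ for all $i$.

The rule of [11, Thm. 3.4] is false as stated (Example 3.2). Our purpose is to find out how much of such a rule survives. It turns out that its failure is confined to a few blocks, whose number depends on the coupling and not on $|K|$. We prove the following.

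- For closed definable blocks and a Lipschitz coupling, Theorem 3.4 gives one multiplier that is a limiting normal on every block and a regular normal outside an exceptional set. This set obeys a system of dimension inequalities. For $r$ smooth coupling functions it has at most $r-1$ elements. No qualification is needed, and for linear couplings the inequalities cannot be improved (Proposition 3.5).
- An efficient plan of any finite number of firms, with closed definable production sets in $\mathbb R^\ell$, has a price that is a regular normal for all but $\ell-1$ firms (Corollary 3.6).
- For $(P)$ with derivable blocks satisfying the Guignard qualification, the inclusion proposed in [11] holds on all but $\dim A$ blocks, where $A$ is the convex hull of the active objective convexificators (Theorem 3.8).
- For continuous definable separable programs with $m$ linking equations and almost every right-hand side, stationarity improves to exact local minimality on all but $m$ blocks (Theorem 3.10).

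The Shapley–Folkman theorem [25] has a similar conclusion. Its applications to duality gaps [3, 6] and to approximate decentralization [2] concern values or modified solutions, whereas we obtain exact conditions at a given local solution. The closest results known to us are polyhedral. For complementarity constraints and one objective, a count like that of Corollary 3.7 can be read from Gfrerer's strong M-stationarity [12], which he obtains under a qualification. The count in Theorem 3.8, without the limiting normals, can also be derived from the colourful Helly theorem [4] in the form of Kalai and Meshulam [17].

Theorem 3.4 cannot be obtained by passing to tangent cones, because a boundary point of a set may have the whole space as its tangent cone. We penalize each block by its norm with a generic weight instead. We then use a finiteness lemma, modelled on the finiteness of asymptotic critical values [19] and on the semismoothness of tame functions [5].

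For smooth nondegenerate problems, the count in Theorem 3.10 is a classical consequence of second-order conditions; compare Ginsberg [13]. Generic nondegeneracy of semialgebraic problems is obtained in [9] by perturbing the objective as well as the constraints. Here only the right-hand side varies, and the minimizers may remain degenerate.

Section 2 collects the tools, Section 3 contains the results and examples, and Section 4 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and for cardinality, $\mathbb B$ for the closed unit ball, and $\mathbf 1=(1,\dots,1)$. The indicator function of $X$ is $\iota_X$, and its negative polar cone is $X^-$. For $S\subset K$, $\zeta\in\mathbb R^p$ and $\mathcal M\subset\mathbb R^p$, put $\zeta_S=(\zeta_k)_{k\in S}$ and $\mathcal M_S=\{\zeta_S:\zeta\in\mathcal M\}$.

The contingent cone to $X$ at $x$ is $T(X,x)$, and the *regular normal cone* is $\widehat N(X,x)=T(X,x)^-$. The *limiting normal cone* $N(X,x)$ consists of the limits of regular normals at points of $X$ tending to $x$. The corresponding subdifferentials are $\widehat\partial$ and $\partial$. We use the following facts from [23, Chaps. 6 and 8–10].

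- **(V1)** If $f$ is locally Lipschitz and $g$ is lower semicontinuous and finite at $x$, then $\partial(f+g)(x)\subset\partial f(x)+\partial g(x)$. At a local minimizer of $f+g$, these sets contain $0$.
- **(V2)** The limiting subdifferential of a separable sum of lower semicontinuous functions is the product of the limiting subdifferentials.
- **(V3)** If $\Phi$ is locally Lipschitz and $h$ is $C^1$ near $\Phi(x)$, then $\partial(h\circ\Phi)(x)\subset\partial\langle\nabla h(\Phi(x)),\Phi\rangle(x)$.
- **(V4)** The set $\widehat\partial g(x)$ is closed. The graph of $\partial g$ is closed along sequences with $x^j\to x$ and $g(x^j)\to g(x)$. For locally Lipschitz $\Phi$, the mapping $(\lambda,x)\mapsto\partial\langle\lambda,\Phi\rangle(x)$ is locally bounded and has closed graph.
- **(V5)** If $X$ is closed, then $N(T(X,x),0)\subset N(X,x)$.

Throughout, *definable* refers to a fixed o-minimal structure on the real field. The reader may take it to mean semialgebraic. We use the following facts from [7, 8].

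- **(O1)** First-order formulas in definable data give definable sets. A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(O2)** A definable family of nonempty sets has a definable selection.
- **(O3)** A definable map on an open set is $C^3$ on a dense open subset. For a definable family of maps of one real variable, there is a number $M$ with the following property: each domain is a union of at most $M$ points and open intervals, and on each interval the map is $C^1$ with monotone coordinates.
- **(O4)** Projections do not increase dimension, and projections with finite fibres preserve it. A definable subset of $\mathbb R^q$ either has interior points, or has dimension less than $q$ and measure zero. The unit vectors of a nonzero definable cone form a set of dimension one less than the cone.

A set $X$ is *derivable* at $x$ if $\operatorname{dist}(x+td,X)=o(t)$ as $t\searrow0$ for every $d\in T(X,x)$. Definable sets are derivable, because $\operatorname{dist}(x+td,X)/t$ has a limit by (O3).

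**Definition 2.1** ([10])**.** A closed set $\partial^*f(x)$ is an *upper semi-regular convexificator* (USRCF) of $f$ at $x$ if

$$\limsup_{t\searrow0}\frac{f(x+td)-f(x)}t\le\sup_{a\in\partial^*f(x)}\langle a,d\rangle\qquad\text{for all }d.$$

**Lemma 2.2** ([20, 22])**.** *Let $W_k$, $k\in E$, be finitely many subspaces of $\mathbb R^r$ with $\dim\sum_{k\in S}W_k>|S|$ for every nonempty $S\subset E$. Then there are a unit vector $\lambda_0$, orthogonal to none of them, and linearly independent vectors $v_k\in W_k\cap\lambda_0^\perp$.*

*Proof.* By Lovász's theorem [20], for generic $\lambda_0$ the dimension of $\sum_{k\in S}(W_k\cap\lambda_0^\perp)$ is the minimum of $\sum_j(\dim\sum_{k\in S_j}W_k-1)$ over the partitions $(S_j)$ of $S$. It is therefore at least $|S|$. This is Rado's condition [22] for the existence of independent representatives. □

The next lemma rests on the flatness of the level sets of a gradient map of constant rank [16].

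**Lemma 2.3.** *Let $v$ be $C^3$ near $b_0\in\mathbb R^m$, with Hessian of constant rank. There is $M>0$ such that, for $b$ near $b_0$ and small $\beta$,*

$$|v(b+\beta)-v(b)-\langle\nabla v(b),\beta\rangle|\le M\,|\nabla^2v(b)\beta|^2 .$$

*Proof.* By the rank theorem, $\nabla v$ maps an open ball $O$ around $b_0$ submersively into a submanifold $\Gamma$. The Hessian is symmetric, so $\ker\nabla^2v(b)$ is the normal space of $\Gamma$ at $\nabla v(b)$. Each level set of $\nabla v$ in $O$ is thus a manifold with constant tangent space. The level set through $b$ meets the convex set $O\cap(b+\ker\nabla^2v(b))$ in an open and closed subset, and therefore contains it.

Write $\beta=\beta_0+\beta_1$, with $\beta_0$ in this kernel and $\beta_1$ orthogonal to it. Then

$$\nabla v(b+\beta_0)=\nabla v(b),\qquad v(b+\beta_0)=v(b)+\langle\nabla v(b),\beta_0\rangle .$$

Taylor's formula at $b+\beta_0$ bounds the left side of the assertion by a constant times $|\beta_1|^2$. It remains to note that the nonzero eigenvalues of $\nabla^2v(b)$ stay away from zero near $b_0$. □

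## 3. Necessary optimality conditions

Fix $\bar x\in C$. For the problem $(P)$ and $\bar h\in H(\bar x)$, we follow [11] and put

$$\sigma_i(x)=\inf F_i(x),\qquad \xi_i(x)=\sup G_i(x),\qquad \psi_i=\sigma_i-\bar h_i\xi_i .$$

These functions are locally Lipschitz. Let $I_0=\{i:\psi_i(\bar x)=0\}$. Given bounded USRCFs of $\sigma_i$ and $-\xi_i$, define

$$A_i=\operatorname{conv}\big[\partial^*\sigma_i(\bar x)+\bar h_i\,\partial^*(-\xi_i)(\bar x)\big],\qquad A=\operatorname{conv}\bigcup_{i\in I_0}A_i .$$

Let $\Lambda_k\subset\mathbb R^{p_k}$ be the union of given USRCFs at $\bar x_k$ of the active $\varphi_j$, $j\in J_k$, and of $\phi_t$ and $-\phi_t$, $t\in J'_k$.

**Definition 3.1.** Block $k$ satisfies the *nonsmooth Guignard constraint qualification* (NGCQ) of [11] if $\widehat N(C_k,\bar x_k)\subset\overline{\operatorname{cone}}\,\Lambda_k$, the closed convex cone generated by $\Lambda_k$. The set of *exceptional blocks* of a vector $\zeta\in\mathbb R^p$ is

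$$E(\zeta)=\{k\in K:\ -\zeta_k\notin\widehat N(C_k,\bar x_k)\}.$$

In this notation, [11, Thm. 3.4] asserts that at a weak local Pareto point satisfying (NGCQ) there are weights $\alpha_i\ge0$ with sum $1$ and a vector $\zeta\in\sum_i\alpha_iA_i$ such that, for every $k$,

$$0\in\zeta_k+\overline{\operatorname{cone}}\,\Lambda_k. \tag{3.1}$$

**Example 3.2.** Let each block be the set of [11, Ex. 3.2],

$$C_k=\{(x_k',x_k''):\ x_k'\ge0,\ x_k''\ge0,\ x_k'x_k''=0\}.$$

Take gradients as convexificators. Then (NGCQ) holds at $0$, with $\overline{\operatorname{cone}}\,\Lambda_k=\mathbb R^2_-$. Let

$$F_1=F_2=\{1\},\qquad G_1(x)=\Big\{1+\sum_kx_k'\Big\},\qquad G_2(x)=\Big\{1+\sum_kx_k''\Big\},\qquad \bar x=0,\qquad\bar h=(1,1).$$

Here $\zeta_k=-(\alpha_1,\alpha_2)$, so (3.1) fails on every block for all weights.

If $|K|=1$, one of the two ratios equals $1$ at each feasible point. Hence $(\bar x,\bar h)$ is a weak Pareto point, and [11, Thm. 3.4] is false. If $|K|\ge2$, the point is not optimal. The usual rule with limiting normals does not detect this, since $(1,0)\in N(C_k,0)$. The results below do, since they allow only one exceptional block for two smooth objectives.

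The following lemma is the main tool.

**Lemma 3.3.** *Let $X\subset\mathbb R^q$ be closed and definable, with $0\in X$. Put $\omega_\varepsilon=\varepsilon|\cdot|+\iota_X$ and*

$$V(\eta)=\{\varepsilon>0:\ \eta\in\partial\omega_\varepsilon(0)\setminus\widehat\partial\omega_\varepsilon(0)\}.$$

*Then $V$ has a definable graph, $V(s\eta)=sV(\eta)$ for $s>0$, and every set $V(\eta)$ is finite.*

*Proof.* The first two claims follow from (O1) and from $\omega_{s\varepsilon}=s\omega_\varepsilon$.

Fix $\eta$ and let $\varepsilon\in V(\eta)$. There are $x^j\to0$ in $X$ and $\eta^j\in\widehat\partial\omega_\varepsilon(x^j)$ with $\eta^j\to\eta$. Since $\widehat\partial\omega_\varepsilon(0)$ is closed, $x^j\ne0$ for large $j$. With $e^j=x^j/|x^j|$, we obtain

$$\nu^j:=\eta^j-\varepsilon e^j\in\widehat N(X,x^j).$$

*Step 1. We have $\langle\nu^j,e^j\rangle\to0$.* Suppose not. By (O1) and (O2), there are $R,\gamma>0$ and definable curves $x(s)\in X$ and $\nu(s)\in\widehat N(X,x(s))$, defined for small $s>0$, such that

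$$|x(s)|=s,\qquad|\nu(s)|\le R,\qquad|\langle\nu(s),x(s)/s\rangle|\ge\gamma .$$

For small $s$ the curve $x$ is $C^1$, and each coordinate of $\dot x(s)$ has a limit in $[-\infty,\infty]$ as $s\searrow 0$. By l'Hôpital's rule, this is also the limit of the corresponding coordinate of the unit vector $x(s)/s$. Thus $\dot x(s)-x(s)/s\to0$. But both $\pm\dot x(s)$ are tangent to $X$, so $\langle\nu(s),\dot x(s)\rangle=0$. This is a contradiction.

It follows that $\langle\eta,e^j\rangle\to\varepsilon$.

*Step 2. Counting.* For $\delta,s>0$, let $V_{\delta,s}$ be the set of $\varepsilon>0$ for which there are a unit vector $e$ with $se\in X$ and a vector $\nu\in\widehat N(X,se)$ such that

$$|\eta-\varepsilon e-\nu|\le\delta,\qquad|\varepsilon-\langle\eta,e\rangle|\le\delta. \tag{3.2}$$

For fixed $\delta$, each element of $V(\eta)$ belongs to $V_{\delta,s}$ for a sequence $s\to0$. By (O1), it does so for all small $s$.

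Choose $e$ as a definable function of $(\delta,s,\varepsilon)$. By (O3), $V_{\delta,s}$ is a union of at most $M$ points and intervals, where $M$ does not depend on $(\delta,s)$, and on each interval $\varepsilon\mapsto e$ is $C^1$ with monotone coordinates.

On such an interval, $\langle e,\dot e\rangle=0$. Also $\langle\nu,\dot e\rangle=0$, because both $\pm\dot e$ are tangent to $X$ at $se$. Hence (3.2) gives $|\langle\eta,\dot e\rangle|\le\delta|\dot e|$. The coordinates of $e$ are monotone with values in $[-1,1]$, so the curve has length at most $2q$. Thus $\langle\eta,e\rangle$ varies by at most $2q\delta$, and by (3.2) the interval has length at most $(2q+2)\delta$.

If $V(\eta)$ had $M+1$ elements, we could take $(2q+2)\delta$ smaller than their mutual distances and then take $s$ small. They would lie in $M+1$ different pieces of $V_{\delta,s}$, which is impossible. □

We state the general rule for a system

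$$\Phi(u,x)\in D,\qquad u\in\mathbb R^{p_0},\qquad x\in C=\prod_{k\in K}C_k .$$

Here $D\subset\mathbb R^r$ is closed, $\Phi$ is locally Lipschitz, and $(\bar u,\bar x)$ is a solution. The free variable $u$ may be absent. Neither $\Phi$ nor $D$ has to be definable. We call $(\lambda,\zeta)$ *admissible* if

$$\lambda\in N(D,\Phi(\bar u,\bar x))\qquad\text{and}\qquad(0,\zeta)\in\partial\langle\lambda,\Phi\rangle(\bar u,\bar x).$$

**Theorem 3.4.** *Let the sets $C_k$ be closed and definable. Let $\mathcal M\subset\mathbb R^p$ be a definable cone, for instance a subspace, that contains $\zeta$ for every admissible pair $(\lambda,\zeta)$. Then at least one of the following holds.*

*(a) There is $L>0$ such that, for every small $z\in\mathbb R^r$, the system $\Phi(u,x)+z\in D$, $x\in C$, has a solution within distance $L|z|$ of $(\bar u,\bar x)$.*

*(b) There is an admissible pair with $|\lambda|=1$ such that $-\zeta_k\in N(C_k,\bar x_k)$ for every $k\in K$, and*

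$$|S|\le\dim\mathcal M_S-1\qquad\text{for every nonempty }S\subset E(\zeta). \tag{3.3}$$

*If $\Phi$ is $C^1$, one may take for $\mathcal M$ the range of $\nabla_x\Phi(\bar u,\bar x)^\top$, and then $|E(\zeta)|\le r-1$.*

*Proof.* We may assume that $\bar u$, $\bar x$ and $\Phi(\bar u,\bar x)$ are zero. Let $\omega_{k,\varepsilon}$ and $V_k$ be the objects of Lemma 3.3 for $X=C_k$.

*Step 1. Choice of weights.* For nonempty $S\subset K$, put

$$\Sigma_S=\{\varepsilon\in\mathbb R^S:\ \text{some unit vector }\eta\in\mathcal M_S\text{ has }\varepsilon_k\in V_k(-\eta_k)\text{ for all }k\in S\}.$$

By Lemma 3.3, each $\eta$ gives finitely many $\varepsilon$. By (O4), $\Sigma_S$ is empty or has dimension at most $\dim\mathcal M_S-1$.

Suppose that $|S|\ge\dim\mathcal M_S$. Then $\Sigma_S$ has measure zero. By Fubini's theorem, for almost every $w\in(0,\infty)^K$ the set

$$\{s>0:\ s\,w_S\in\Sigma_S\} \tag{3.4}$$

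has measure zero. Being definable, it is then finite. Fix $w$ such that (3.4) is finite for every nonempty $S$ with $|S|\ge\dim\mathcal M_S$.

*Step 2. Penalization.* Suppose that (a) fails. Then there are vectors $z^j$ with $0<|z^j|\le j^{-2}$ for which the perturbed system has no solution with $|(u,x)|\le j|z^j|$.

Fix $t>0$. Let $(u^j,x^j,y^j)$ minimize

$$|\Phi(u,x)+z^j-y|+j^{-1/2}|u|+t\sum_{k\in K}w_k|x_k|$$

over $x\in C$, $y\in D$ and $|(u,x)|\le1$. The minimum is attained, and it is at most $|z^j|$. Therefore

$$|u^j|\le\sqrt j\,|z^j|,\qquad|x^j|\le|z^j|/(t\min_kw_k),\qquad y^j\to0 .$$

For large $j$ we have $|(u^j,x^j)|\le j|z^j|<1$, so the residual $\Phi(u^j,x^j)+z^j-y^j$ is not zero. Let $\lambda^j$ be the residual divided by its norm.

Minimality in $y$ gives $\lambda^j\in\widehat N(D,y^j)$. Minimality in $(u,x)$ and (V1)–(V3) give $(\tau^j,\zeta^j)\in\partial\langle\lambda^j,\Phi\rangle(u^j,x^j)$ with

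$$|\tau^j|\le j^{-1/2},\qquad-\zeta^j_k\in\partial\omega_{k,tw_k}(x_k^j).$$

By (V4), a subsequence yields an admissible pair $(\lambda(t),\zeta(t))$ such that

$$|\lambda(t)|=1,\qquad-\zeta_k(t)\in\partial\omega_{k,tw_k}(0)\quad\text{for all }k. \tag{3.5}$$

*Step 3. Removal of the penalty.* Choose a sequence $t\searrow0$ along which $(\lambda(t),\zeta(t))$ converges to some $(\lambda,\zeta)$ and the set

$$E^*=\{k:\ tw_k\in V_k(-\zeta_k(t))\}$$

is constant. The limit is admissible, and $|\lambda|=1$. By (V1) and (3.5), $-\zeta_k(t)\in N(C_k,0)+tw_k\mathbb B$. Hence $-\zeta_k\in N(C_k,0)$ for every $k$.

If $k\notin E^*$, then (3.5) and the definition of $V_k$ give $-\zeta_k(t)\in\widehat\partial\omega_{k,tw_k}(0)$. Consequently

$$\langle-\zeta_k(t),d\rangle\le tw_k|d|\qquad\text{for all }d\in T(C_k,0).$$

In the limit, $-\zeta_k\in\widehat N(C_k,0)$. Thus $E(\zeta)\subset E^*$.

Finally, let $S\subset E(\zeta)$ be nonempty. Since zero is a regular normal, $\zeta_S\ne0$. The positive numbers $s(t)=t/|\zeta_S(t)|$ therefore tend to zero. By the homogeneity of $V_k$,

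$$s(t)\,w_k\in V_k\big(-\zeta_k(t)/|\zeta_S(t)|\big)\qquad\text{for all }k\in S .$$

So $s(t)w_S\in\Sigma_S$, and the set (3.4) is infinite. The choice of $w$ forces $|S|<\dim\mathcal M_S$. □

For a linear coupling, (3.3) is the only restriction on the exceptional set.

**Proposition 3.5.** *Let $\Phi(x)=\sum_kB_kx_k$ be linear and let $\mathcal M=\{(B_k^\top\lambda)_{k\in K}:\lambda\in\mathbb R^r\}$. Suppose that $E\subset K$ satisfies $|S|\le\dim\mathcal M_S-1$ for all nonempty $S\subset E$. Then there are a closed convex cone $D$ and sets $C_k$, each a point or a union of two rays, such that (a) fails at the origin and every admissible pair with $\lambda\ne0$ has $E(\zeta)=E$.*

*Proof.* Let $W_k$ be the range of $B_k$, so that $\dim\mathcal M_S=\dim\sum_{k\in S}W_k$. Take $\lambda_0$ and $v_k$ from Lemma 2.2. For $k\in E$, choose $a_k$ and $b_k$ with $B_ka_k=v_k$ and $\langle\lambda_0,B_kb_k\rangle=1$. Fix $\theta\in(0,1)$ with $\theta|B_kb_k|<1$ for all $k\in E$. Put

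$$h(y)=\langle\lambda_0,y\rangle+\theta|y|,\qquad D=\{h\le0\},\qquad C_k=\{Rt_ka_k-|t_k|b_k:\ t_k\in\mathbb R\}\quad(k\in E),$$

and let $C_k=\{0\}$ for $k\notin E$. On $C$ we have

$$h(\Phi(x))\ge\theta R\,\Big|\sum_{k\in E}t_kv_k\Big|-2\sum_{k\in E}|t_k| .$$

The $v_k$ are independent, so this is nonnegative if $R$ is large. Then $h(\Phi(x)+s\lambda_0)\ge(1-\theta)s>0$ for $s>0$, and (a) fails.

The cone $N(D,0)$ is generated by $\lambda_0+\theta\mathbb B$. Every admissible pair with $\lambda\ne0$ therefore has $\langle\zeta_k,b_k\rangle>0$ for $k\in E$. Hence $\zeta_k$ has a negative product with one of the tangent vectors $\pm Ra_k-b_k$, and $k\in E(\zeta)$. The blocks $\{0\}$ are never exceptional. □

**Corollary 3.6.** *Let $Y_k\subset\mathbb R^\ell$, $k\in K$, be closed definable sets, and let $\bar y_k\in Y_k$. Suppose that $\sum_k\bar y_k$ is not interior to $\sum_k(Y_k\cap U_k)$ for some neighborhoods $U_k$ of $\bar y_k$. Then there is $\pi\ne0$ that belongs to $N(Y_k,\bar y_k)$ for every $k$, and to $\widehat N(Y_k,\bar y_k)$ for all but at most $\ell-1$ indices.*

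*In particular, such a $\pi$ exists, with $\pi\ge0$, if no nearby choice of $y_k\in Y_k$ increases every coordinate of the sum.*

*Proof.* Apply Theorem 3.4 with $\Phi(y)=\sum_ky_k$ and $D=\{\sum_k\bar y_k\}$, and put $\pi=-\lambda$. For the last claim, add the summand $\mathbb R^\ell_-$ at the point $0$. □

Thus all but $\ell-1$ firms have no first-order way of increasing their profit at the price $\pi$. If the production set of such a firm is a finite union of closed convex sets, the firm maximizes its profit locally.

The corollary also shows that $\ell$ closed definable sets through the origin of $\mathbb R^\ell$, each with a positively spanning contingent cone, add up to a neighborhood of the origin. For unions of rays, this follows from Bárány's colourful Carathéodory theorem [4].

The next corollary allows the constraints to share their variables.

**Corollary 3.7.** *Let $f:\mathbb R^{p_0}\to\mathbb R^n$ and $g=(g_k)_{k\in K}:\mathbb R^{p_0}\to\mathbb R^p$ be $C^1$, and let the sets $C_k$ be closed and definable. Let $\bar u$ be a weak local Pareto point of $f$ subject to $g_k(u)\in C_k$, $k\in K$. Put $\kappa=p-\operatorname{rank}\nabla g(\bar u)$. Then there is $(\alpha,\eta)\ne0$ with*

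$$\alpha\ge0,\qquad\eta_k\in N(C_k,g_k(\bar u)),\qquad\nabla f(\bar u)^\top\alpha+\sum_k\nabla g_k(\bar u)^\top\eta_k=0,$$

*such that all but at most $n-1+\kappa$ of the $\eta_k$ are regular normals.*

*Proof.* Take $\Phi(u,x)=(f(u),g(u)-x)$ and $D=(f(\bar u)+\mathbb R^n_-)\times\{0\}$. The vectors $z=(s\mathbf 1,0)$ with $s>0$ show that (a) fails. An admissible pair has $\lambda=(\alpha,\eta)$ with $\alpha\ge0$, has $\zeta=-\eta$, and satisfies the displayed equation. The solutions of this equation form a space of dimension at most $n+\kappa$. Take its projection on the $\eta$ coordinates as $\mathcal M$. □

If $u\in C$ is subject to $m$ further smooth scalar equations or inequalities, these can be treated as additional blocks. Then $\kappa=m$, and there are at most $n+m-1$ exceptions.

We now return to $(P)$. Here $\dim A$ is the dimension of the affine hull of $A$.

**Theorem 3.8.** *Let $(\bar x,\bar h)$ be a weak local Pareto point of $(P)$, and let bounded USRCFs of $\sigma_i$ and $-\xi_i$ at $\bar x$ be given. Suppose that every $C_k$ is derivable at $\bar x_k$ and satisfies (NGCQ). Then there are weights $\alpha_i\ge0$, $i\in I_0$, with sum $1$, and a vector $\zeta\in\sum_{i\in I_0}\alpha_iA_i$, such that (3.1) holds for all but at most $\dim A$ blocks. Moreover:*

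*(i) if $\sigma_i$ and $-\xi_i$ have concave directional derivatives at $\bar x$, the bound $\dim A$ may be replaced by $n-1$;*

*(ii) if the $C_k$ are closed and definable, one may also require $-\zeta_k\in N(C_k,\bar x_k)$ for every $k$.*

*Proof.* Since $\bar h\in H(\bar x)$ and $\bar h\ge0$, we have $\psi_i(\bar x)\le0$ for all $i$. If $x\in C$ and $\psi_i(x)<0$ for all $i$, there are $y_i\in F_i(x)$ and $z_i\in G_i(x)$ with $y_i/z_i<\bar h_i$. Hence

$$\max_i\psi_i(x)\ge0\qquad\text{for }x\in C\text{ near }\bar x. \tag{3.6}$$

In particular, $I_0\ne\emptyset$.

Let $s_A(d)=\max_{a\in A}\langle a,d\rangle$ and $T_k=T(C_k,\bar x_k)$. By derivability, each $d\in\prod_kT_k$ admits sequences $t_j\searrow0$ and $d^j\to d$ with $\bar x+t_jd^j\in C$. Suppose that $s_A(d)<0$. By Definition 2.1 and the Lipschitz property, $\psi_i(\bar x+t_jd^j)<0$ for $i\in I_0$ and large $j$. For $i\notin I_0$ the same holds by continuity. This contradicts (3.6). So $s_A\ge0$ on $\prod_kT_k$.

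Let $R_k\subset T_k$ be closed definable cones containing $0$. Apply Theorem 3.4 at the origin to the blocks $R_k$, with

$$\Phi=s_A,\qquad D=\mathbb R_-,\qquad\mathcal M=\operatorname{span}A .$$

Alternative (a) fails, and $\dim\mathcal M\le\dim A+1$. We obtain $\zeta\in\partial s_A(0)=A$ with $-\zeta_k\in N(R_k,0)$ for every $k$, and with $-\zeta_k\in R_k^-$ for all but at most $\dim A$ blocks.

In case (ii), take $R_k=T_k$ and use (V5). In general, let $R_k$ run through an increasing sequence of finite unions of rays (or $\{0\}$) whose union is dense in $T_k$. Pass to a subsequence along which the vectors $\zeta$ converge and the exceptional set is constant. In both cases, $-\zeta_k\in T_k^-$ outside at most $\dim A$ blocks, and (NGCQ) gives (3.1). The weights exist because the sets $A_i$ are convex.

In case (i), separation provides a linear function lying between the concave function $\sigma_i'(\bar x;\cdot)$ and the support function of $\partial^*\sigma_i(\bar x)$. Its gradient belongs to $\operatorname{conv}\partial^*\sigma_i(\bar x)$ and forms a one-point USRCF. The same holds for $-\xi_i$. Apply the preceding argument to these one-point convexificators, for which $\dim A\le n-1$. □

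Case (i) covers differentiable support functions. It also covers mappings of the form $\{f(x,\omega):\omega\in\Omega\}$, with $\Omega$ compact and $f$, $\nabla_xf$ continuous. In the general case, a convexificator of smaller dimension gives a smaller bound on the number of exceptions.

For separable numerators and denominators, a primal condition holds with the bound $n-1$ and without concavity.

**Corollary 3.9.** *In $(P)$, let the $C_k$ be closed and definable. Let $F_i(x)=\sum_kF_{ik}(x_k)$ and $G_i(x)=\sum_kG_{ik}(x_k)$, where the summands are definable and locally Lipschitz with nonempty bounded values. Let $(\bar x,\bar h)$ be a weak local Pareto point. Put $\psi_{ik}=\inf F_{ik}-\bar h_i\sup G_{ik}$, and let $I^k$ be the set of $i$ for which $\psi_{ik}$ is not constant. Then there are weights $\alpha_i\ge0$, $i\in I_0$, with sum $1$, and a set $E\subset K$, such that*

$$\sum_{i\in I_0}\alpha_i\,\psi_{ik}'(\bar x_k;d)\ge0\qquad\text{for all }k\notin E\text{ and }d\in T(C_k,\bar x_k),$$

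*and $\big|\bigcup_{k\in S}I^k\big|\ge|S|+1$ for every nonempty $S\subset E$. In particular, $|E|\le n-1$.*

*Proof.* The functions $\psi_{ik}$ are definable and locally Lipschitz, hence directionally differentiable. Replace $C_k$ by the graph of $(\psi_{ik})_{i\in I^k}$ over $C_k$. In the new variables, $(\psi_i)_{i\in I}$ is an affine map $\Phi$. Take $D=\mathbb R^n_-$. By (3.6), alternative (a) fails.

An admissible $\lambda$ is nonnegative and supported on $I_0$, and $\zeta_k=(0,\lambda_{I^k})$. So we may take $\mathcal M$ with $\dim\mathcal M_S\le|\bigcup_{k\in S}I^k|$. For $d\in T(C_k,\bar x_k)$, the vector $(d,(\psi'_{ik}(\bar x_k;d))_{i\in I^k})$ is tangent to the graph. Theorem 3.4 gives the result after $\lambda$ is rescaled. □

We next ask when the stationary blocks are actual local minimizers. Consider, for $b\in\mathbb R^m$ and $m\ge1$,

$$(Q_b):\quad\min_x\sum_{k\in K}f_k(x_k)\quad\text{subject to}\quad\sum_{k\in K}g_k(x_k)=b,\quad x\in C .$$

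**Theorem 3.10.** *Let the sets $C_k$ be definable, and let $f_k:C_k\to\mathbb R$ and $g_k:C_k\to\mathbb R^m$ be continuous and definable. There is a definable set $Z\subset\mathbb R^m$ of dimension less than $m$ with the following property. If $b\notin Z$ and $\bar x$ is any local minimizer of $(Q_b)$, there are $\mu\in\mathbb R^m$ and $R\ge0$ such that, with $L_k=f_k-\langle\mu,g_k\rangle$:*

*(i) for every $k$, the point $\bar x_k$ locally minimizes $L_k+R\,|g_k-g_k(\bar x_k)|^2$ on $C_k$;*

*(ii) for all but at most $m$ blocks, $\bar x_k$ locally minimizes $L_k$ on $C_k$.*

*Proof.* Let $Z$ be the set of $b$ for which some local minimizer lacks this property. It is definable by (O1). Suppose that it has interior points.

By (O2), choose definably such a minimizer $x(b)$ and a radius $\rho(b)>0$ within which it is optimal. Put

$$c_k(b)=f_k(x_k(b)),\qquad a_k(b)=g_k(x_k(b)),\qquad v=\sum_kc_k .$$

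By (O3), all these maps are $C^3$ near some interior point $b_0$ of $Z$, and we may assume that $\nabla^2v$ has constant rank there. Let $\bar x=x(b_0)$ and $\mu=\nabla v(b_0)$. We prove (i) and (ii) for $\bar x$, which contradicts its choice.

By the continuity of $x(\cdot)$, $\rho$ and the $g_k$,

$$\sum_kf_k(x_k)\ge v\Big(\sum_kg_k(x_k)\Big)\qquad\text{for all }x\in C\text{ near }\bar x. \tag{3.7}$$

*Step 1. A differential inequality.* Fix $k$. For $y\in C_k$ near $\bar x_k$ and $b$ near $b_0$, put

$$\beta=g_k(y)-a_k(b),\qquad\Delta_y(b)=f_k(y)-c_k(b)-\langle\nabla v(b),\beta\rangle .$$

Apply (3.7) to $x(b)$ with its $k$th block replaced by $y$. By Lemma 2.3,

$$\Delta_y(b)\ge v(b+\beta)-v(b)-\langle\nabla v(b),\beta\rangle\ge-M|\nabla^2v(b)\beta|^2. \tag{3.8}$$

Since $\Delta_y(b_0)=L_k(y)-L_k(\bar x_k)$, this proves (i).

For fixed $b$, the smooth function $b'\mapsto\Delta_{x_k(b')}(b)$ vanishes at $b'=b$. By (3.8) it is at least $-O(|b'-b|^2)$, so its gradient vanishes there. This means that

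$$\nabla c_k(b)=\nabla a_k(b)^\top\nabla v(b). \tag{3.9}$$

Consequently $\nabla\Delta_y(b)=-\nabla^2v(b)\beta$, and (3.8) becomes

$$\Delta_y(b)\ge-M|\nabla\Delta_y(b)|^2. \tag{3.10}$$

The function $\Delta_{\bar x_k}$ and its gradient vanish at $b_0$. Its Hessian there is $Q_k=\nabla^2v(b_0)\nabla a_k(b_0)$, which is therefore symmetric.

*Step 2. If $Q_k$ is positive semidefinite, then $\bar x_k$ locally minimizes $L_k$.* Fix $0<\gamma<1/(4M)$. On a sufficiently small sphere around $b_0$, we have $\Delta_{\bar x_k}(b)+\gamma|b-b_0|^2>0$. By continuity, the same holds with $\Delta_y$ for all $y\in C_k$ close enough to $\bar x_k$.

Suppose that $\Delta_y(b_0)<0$ for such a $y$. Then $\Delta_y+\gamma|\cdot-b_0|^2$ has a negative minimum over the ball, attained at an interior point $b$. There $|\nabla\Delta_y(b)|=2\gamma|b-b_0|$, and (3.10) gives

$$\Delta_y(b)\ge-4M\gamma^2|b-b_0|^2\ge-\gamma|b-b_0|^2 .$$

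So the minimum is not negative, a contradiction.

*Step 3. At most $m$ of the $Q_k$ fail to be positive semidefinite.* Otherwise there are a set $S$ of $m+1$ blocks and vectors $d_k$ with $\langle Q_kd_k,d_k\rangle<0$ for $k\in S$. Choose numbers $s_k$, not all zero, with $\sum_{k\in S}s_k\nabla a_k(b_0)d_k=0$. Let $x^t$ be obtained from $\bar x$ by replacing each block $k\in S$ with $x_k(b_0+ts_kd_k)$. Then $\sum_kg_k(x_k^t)=b_0+O(t^2)$, so (3.7) yields

$$\sum_k\big(L_k(x_k^t)-L_k(\bar x_k)\big)\ge-O(t^4).$$

By (3.9), the function $b\mapsto L_k(x_k(b))$ has gradient zero and Hessian $Q_k^\top=Q_k$ at $b_0$. The left side therefore equals

$$\frac{t^2}2\sum_{k\in S}s_k^2\langle Q_kd_k,d_k\rangle+o(t^2).$$

The coefficient of $t^2$ is negative, which is a contradiction. Steps 2 and 3 prove (ii). □

**Corollary 3.11.** *Let $n\ge2$ and $\Psi(x)=\sum_k\Psi^k(x_k)$, where the maps $\Psi^k:C_k\to\mathbb R^n$ are continuous and definable. There is a definable set $Z\subset\mathbb R^{n-1}$ of dimension less than $n-1$ with the following property. Let $\bar x$ be a weak local Pareto point of $\Psi$ on $C$ with $(\Psi_i(\bar x)-\Psi_n(\bar x))_{i<n}\notin Z$. Then there are weights $\alpha\ge0$ with sum $1$ such that $\bar x_k$ locally minimizes $\langle\alpha,\Psi^k\rangle$ on $C_k$ for all but at most $n-1$ blocks.*

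*Proof.* Add a block $s\in\mathbb R^n_+$ and write $y=\Psi(x)+s$. The point $(\bar x,0)$ locally minimizes $y_n$ subject to

$$y_i-y_n=\Psi_i(\bar x)-\Psi_n(\bar x),\qquad i<n .$$

Apply Theorem 3.10, and put $\alpha_i=-\mu_i$ for $i<n$ and $\alpha_n=1+\sum_i\mu_i$. Property (i) for the added block gives $\alpha\ge0$, and (ii) gives the conclusion. □

We end with three examples on the limits of these results. In the first two, $\bar x=0$, $\bar h=\mathbf 1$, $G_i=\{1\}$ and $F_i(x)=\{1+l_i(x)+l_i(x)^2\}$, with linear functions $l_i$. Gradients serve as convexificators.

**Example 3.12.** The bound $n-1$ in Theorem 3.8 is attained. Take $n-1$ blocks as in Example 3.2. Put $t_k=x_k'-x_k''$ for $k<n$, put $t_n=-\sum_{k<n}t_k$, and let

$$l_i(x)=2n\,t_i-\sum_{k<n}(x_k'+x_k'').$$

On $C$, the last sum equals $\sum_{k<n}|t_k|$. The numbers $t_1,\dots,t_n$ add up to zero, so the largest is at least $\frac1{2n}\sum_{k<n}|t_k|$. Hence $\max_il_i\ge0$ on $C$, and $(\bar x,\bar h)$ is a weak Pareto point. For all weights, the two coordinates of $\zeta_k$ add up to $-2$. Thus (3.1) fails on all $n-1$ blocks.

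**Example 3.13.** Definability cannot be dropped from Theorem 3.4, nor derivability from Theorem 3.8. Let $K=\{1,\dots,s\}$ with $s\ge2$, and let

$$C_k=\{0\}\cup\{(4^{-j},0),\,(0,4^{-j}):\ j\ge1,\ j\equiv k\bmod s\}.$$

Describe $C_k$ by $x_k\ge0$ and $\operatorname{dist}(x_k,C_k)^2=0$. Then (NGCQ) holds at $0$. Take

$$l_1=\sum_k(x_k''-2x_k'),\qquad l_2=\sum_k(x_k'-2x_k'').$$

If the largest block of $x\in C\setminus\{0\}$ has norm $\tau$, the norms of the others add up to at most $\tau/3$. So one of $l_1(x)$, $l_2(x)$ is at least $\tau/3$, and the origin is Pareto optimal. Yet the coordinates of each $\zeta_k$ add up to $-1$, and all $s$ blocks are exceptional.

**Example 3.14.** The set $Z$ in Theorem 3.10 is needed. Take $s\ge2$ blocks $C_k=\mathbb R$, with $g_k(t)=t$ and $b=0$. Let $f_k(t)=-t^2$ for $t\ge0$ and $f_k(t)=st^2$ for $t\le0$.

At a nonzero feasible point, the positive parts and the negative parts have the same sum $\tau>0$. Therefore

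$$\sum_kf_k(x_k)\ge-\tau^2+\frac{s\,\tau^2}{s-1}>0,$$

and the origin is the unique minimizer. However, $0$ is not a local minimizer of $f_k(t)-\mu t$ for any $\mu$ or any $k$.

The number $m$ in Theorem 3.10 is also optimal. Take $m$ scalar blocks with cost $-x_k^2$, one block $y\in\mathbb R^m$ with cost $2|y|^2$, and the constraint $x+y=b$. A minimizer exists for every $b$, and none of the scalar blocks locally minimizes its Lagrangian.

## 4. Conclusion

Regular normals alone do not give a multiplier rule for nonconvex problems, and the Guignard qualification does not repair this when there are several objectives. On a product of closed definable sets, however, they can be kept on every block outside a set satisfying (3.3), with limiting normals on the rest. For linear couplings this description of the exceptional sets is exact. It yields a corrected form of the rule of [11] for products of derivable sets. For continuous definable separable programs and almost every right-hand side, all but $m$ blocks are local minimizers of their own Lagrangians. We have proved this last result for additive objectives only, and we do not know whether it extends to the ratios in $(P)$.

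## References

[1] B. Aghezzaf and M. Hachimi, On a gap between multiobjective optimization and scalar optimization. *J. Optim. Theory Appl.* **109** (2001) 431–435.

[2] R.M. Anderson, The second welfare theorem with nonconvex preferences. *Econometrica* **56** (1988) 361–382.

[3] J.-P. Aubin and I. Ekeland, Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.* **1** (1976) 225–245.

[4] I. Bárány, A generalization of Carathéodory's theorem. *Discrete Math.* **40** (1982) 141–152.

[5] J. Bolte, A. Daniilidis and A. Lewis, Tame functions are semismooth. *Math. Program.* **117** (2009) 5–19.

[6] S.S. Dey and J. Xu, Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley–Folkman perspective. Preprint arXiv:2601.19003 (2026).

[7] L. van den Dries, Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998).

[8] L. van den Dries and C. Miller, Geometric categories and o-minimal structures. *Duke Math. J.* **84** (1996) 497–540.

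[9] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* **26** (2016) 513–534.

[10] J. Dutta and S. Chandra, Convexificators, generalized convexity and optimality conditions. *J. Optim. Theory Appl.* **113** (2002) 41–65.

[11] N.A. Gadhi, K. Hamdaoui, M. El Idrissi and F.Z. Rahou, Necessary optimality conditions for a fractional multiobjective optimization problem. *RAIRO Oper. Res.* **55** (2021) S1037–S1049.

[12] H. Gfrerer, Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints. *SIAM J. Optim.* **24** (2014) 898–931.

[13] W. Ginsberg, The multiplant firm with increasing returns to scale. *J. Econ. Theory* **9** (1974) 283–292.

[14] R. Guesnerie, Pareto optimality in non-convex economies. *Econometrica* **43** (1975) 1–29.

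[15] G. Haeser and A. Ramos, Constraint qualifications for Karush–Kuhn–Tucker conditions in multiobjective optimization. *J. Optim. Theory Appl.* **187** (2020) 469–487.

[16] P. Hartman and L. Nirenberg, On spherical image maps whose Jacobians do not change sign. *Amer. J. Math.* **81** (1959) 901–920.

[17] G. Kalai and R. Meshulam, A topological colorful Helly theorem. *Adv. Math.* **191** (2005) 305–311.

[18] M.A. Khan, The Mordukhovich normal cone and the foundations of welfare economics. *J. Public Econ. Theory* **1** (1999) 309–338.

[19] K. Kurdyka, T. Mostowski and A. Parusiński, Proof of the gradient conjecture of R. Thom. *Ann. Math.* **152** (2000) 763–792.

[20] L. Lovász, Flats in matroids and geometric graphs. In: Combinatorial Surveys, edited by P.J. Cameron. Academic Press, London (1977) 45–86.

[21] B.S. Mordukhovich, Variational Analysis and Generalized Differentiation, Vols. I and II. Springer, Berlin (2006).

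[22] R. Rado, A theorem on independence relations. *Q. J. Math.* **13** (1942) 83–89.

[23] R.T. Rockafellar and R.J.-B. Wets, Variational Analysis. Springer, Berlin (1998).

[24] H. Scheel and S. Scholtes, Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. *Math. Oper. Res.* **25** (2000) 1–22.

[25] R.M. Starr, Quasi-equilibria in markets with non-convex preferences. *Econometrica* **37** (1969) 25–38.
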